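# Sharp Anchor-Gap Bounds for Determinantal Point Processes with Kernel-Structured Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-structured determinantal point processes are learned by linearizing the log-normalizer at a rank-$r$ Nyström approximation. Kawashima and Hino (2026) bounded the expected bias of this step, called the anchor gap, by $\tau^2/(2r)$, where $\tau$ is the normalized trace of the interaction matrix. We improve this theorem in three ways. (a) We determine the worst case of their sampling rule for all $r$ and $\tau$, up to a relative error of $1/(3(r+1)^2)$. It is below $\min\{\tau,\tau^2/(2er)\}$. (b) For Gaussian kernels with bounded latent features, we prove the optimal rate $r^{-2}$, with no logarithmic factor. (c) We show that randomly pivoted Cholesky has expected gap at most $\tau^2/(8r)$. Up to the same relative error, it is minimax optimal among all diagonal-plus-rank-$r$ anchors. The proofs also give the exact worst-case mean squared Frobenius errors of the two sampling rules on unit-trace matrices, namely $r^r/(r+1)^{r+1}$ and $1/(4r)$.

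## 1 Introduction

Determinantal point processes (DPPs) are a standard model for diverse subsets of a ground set (Kulesza and Taskar, 2012). Their likelihood contains the determinant of a matrix indexed by all $N$ items, so exact learning is expensive for large catalogues.

Kawashima and Hino (2026) proposed kernel-structured DPPs (KS-DPPs) and a learning algorithm whose iterations take time linear in $N$. The algorithm replaces the log-normalizer by its tangent at an anchor, which is a Nyström approximation of the current kernel matrix. At the current iterate, the surrogate then lies below the objective by the anchor gap $\gamma$. Within the trust region, an outer step is guaranteed to ascend once the surrogate has improved by $\gamma$. Their main theorem is $\mathbb E\gamma\le\tau^2/(2r)$, and their measurements decay faster than this.

We ask how large the gap can really be, when it decays faster than $1/r$, and which anchor is best at a given rank. Our answers are the following.

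- **Worst Case of Quality-Weighted Sampling:** We bound $\mathbb E\gamma$ by an explicit one-dimensional maximum, which separated clusters attain up to the rounding of their number (Theorem 3.3). The earlier bound exceeds ours by a factor greater than $\max\{e,\tau/(2r)\}$.
- **Faster Rate for Bounded Features:** For the same algorithm with a Gaussian kernel on a ball, the worst-case rate is $r^{-2}$, uniformly in $N$ and in the qualities (Theorem 3.5).
- **A Minimax Anchor:** Sampling from the residual diagonal has the same order of cost. Up to rounding, its worst-case gap equals that of the best diagonal-plus-rank-$r$ anchor, even one computed from the entire matrix (Theorem 3.7).

### Related Work

The closest result is the theorem of Kawashima and Hino (2026). Their rule is diagonal sampling, the Gram-matrix form of the length-squared sampling of Frieze et al. (2004). Their proof uses the variance of a sampled matrix product to show $\mathbb E\|M-\widehat M\|_F^2\le(\operatorname{tr}M)^2/r$. We keep their eigenvalue formula for $\gamma$ and their projection representation of the residual, and we replace the variance estimate by supermartingales. For orthogonal clusters, our formula reduces to the classical calculation of the expected missing mass (see Berend and Kontorovich, 2012). The new point is that no other matrix exceeds the resulting bound.

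Other Nyström bounds depend on the spectrum, coherence or leverage scores of the matrix (Drineas and Mahoney, 2005; Gittens and Mahoney, 2016; Musco and Musco, 2017). For rapidly decaying spectra, the subspace-learning bounds of Rudi et al. (2013) give a squared Frobenius error of order $r^{-2}$ up to logarithmic factors. Theorem 3.5 removes these factors in the Gaussian case. Its deterministic step adapts a known estimate of the trace of an inverse Gram matrix by Kolmogorov widths. Ullrich (2026, Remark 8) traces that estimate to de Hoog and Hegland, Osinsky, and Neumayer and T. Ullrich. The log-determinant divergence has also been used to design preconditioners (Bock and Andersen, 2023).

Randomly pivoted Cholesky is an existing algorithm. Chen et al. (2025) and Epperly (2026) compare its error with the spectral tail of the individual matrix. We use the one-step trace identity of Chen et al. (2025) and the one-step Frobenius inequality of Steinerberger (2024, Corollary 1), and we rederive both below. To our knowledge, the potential that combines them, the resulting constant $1/(4r)$, and Lemma 3.2 are new. The value $1/(4r)$ is the classical worst case for the *best* rank-$r$ approximation of a unit-trace positive semidefinite matrix (apply Foucart and Rauhut, 2013, Theorem 2.5, to the eigenvalues).

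## 2 Kernel-Structured DPP

### 2.1 Parameterization

A DPP on $\{1,\dots,N\}$ gives a subset $\mathcal A$ the probability $\det L[\mathcal A]/\det(I+L)$. In a KS-DPP,
$$L=\varepsilon I+M,\qquad M_{ij}=q_iq_j\,k(x_i,x_j).$$
Here $\varepsilon>0$, the $q_i>0$ are qualities, and the $x_i\in\mathcal X\subseteq\mathbb R^{d-1}$ are latent features, with $d\ge2$. The kernel $k$ is positive semidefinite and $k(x,x)=k_0>0$. The Gaussian kernel is $k(x,y)=k_0\exp(-\|x-y\|^2/(2\sigma^2))$.

We fix the current parameters and set
$$A=\frac{M}{\operatorname{tr}M},\qquad \tau=\frac{\operatorname{tr}M}{1+\varepsilon}=\frac{k_0\sum_iq_i^2}{1+\varepsilon}.$$

### 2.2 Kernel Approximation and Anchor Gap

For a set $J$ of landmarks, the Nyström approximation is $\widehat M=M_{:,J}M[J]^+M_{J,:}$, and the anchor is $\widehat L=\varepsilon I+\widehat M$. Landmarks $j_1,\dots,j_r$ are drawn in sequence, where $1\le r\le N$. We write $R_s=(M-\widehat M)/\operatorname{tr}M$ for the normalized residual after $s$ draws, so that $A=R_0\succeq R_1\succeq\dots\succeq0$. We consider two rules.

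- *Quality-weighted sampling* draws without replacement with weights $p_j=A_{jj}=q_j^2/\sum_iq_i^2$. This is the rule of Kawashima and Hino.
- *Residual-weighted sampling*, or randomly pivoted Cholesky, draws $j_{s+1}=j$ with probability $(R_s)_{jj}/\operatorname{tr}R_s$. If $R_s=0$, it stops and all later residuals are zero.

For any symmetric $\widehat L$ with $I+\widehat L\succ0$, the anchor gap is
$$\gamma=\log\frac{\det(I+\widehat L)}{\det(I+L)}+\operatorname{tr}\{(I+\widehat L)^{-1}(L-\widehat L)\}=\sum_{i=1}^N\varphi(\mu_i).\tag{1}$$
Here $\varphi(x)=x-\log(1+x)\ge0$, and the $\mu_i>-1$ are the eigenvalues of $(I+\widehat L)^{-1}(L-\widehat L)$.

## 3 Gap Analysis

For $x\ge0$, define
$$g(x)=\frac{\varphi(x)}x=\int_0^1\frac{tx}{1+tx}\,dt,\qquad g(0)=0.\tag{2}$$
This function is increasing and concave, and $g(x)\le\min\{1,x/2\}$. Our bounds are
$$U_r(\tau)=\tau\max_{0\le p\le1}(1-p)^r g(\tau p),\qquad V_r(\tau)=\tau\max_{0\le p\le1/r}(1-rp)\,g(\tau p).$$
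We also use the constants
$$c_r=\max_{0\le p\le 1}p(1-p)^r=\frac{r^r}{(r+1)^{r+1}}<\frac1{er},\qquad \eta_r=\frac1{3(r+1)^2}.$$

For the lower bounds, fix $d$, $\sigma$, $k_0$ and $\varepsilon$. Let $\mathcal G(\tau)$ be the class of Gaussian KS-DPPs with the given $\tau$, any $N\ge r$, and distinct features in $\mathbb R^{d-1}$. All proofs are in Appendix A.

### 3.1 Quality-Weighted Sampling

We first bound the gap by a function of the residual spectrum.

**Lemma 3.1.** *For every choice of landmarks,*
$$\gamma\le\operatorname{tr}\varphi(\tau R_r)\le\tfrac12\tau^2\|R_r\|_F^2.$$

The next lemma controls all nonnegative functions of this spectrum at once.

**Lemma 3.2.** *Suppose that $\mathbb P(j_{i+1}=j\mid j_1,\dots,j_i)\ge(R_i)_{jj}$ for all $i$ and $j$, as is the case for quality-weighted sampling. Let $f:[0,1]\to[0,\infty)$ satisfy $f(0)=0$, let $s\ge0$ and $t\ge1$, and suppose that $(1-p)^tf(p)\le Kp$ on $[0,1]$. Then*
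$$\mathbb E[\operatorname{tr}f(R_{s+t})\mid j_1,\dots,j_s]\le K\operatorname{tr}R_s.$$

**Theorem 3.3.** *For every KS-DPP, quality-weighted sampling satisfies*
$$\mathbb E\gamma\le U_r(\tau)\le\min\Big\{\tau,\ \frac{c_r\tau^2}2\Big\},\qquad \mathbb E\|M-\widehat M\|_F^2\le c_r(\operatorname{tr}M)^2.\tag{3}$$
*Conversely, for all $r\ge1$ and $\tau>0$,*
$$\sup_{\mathcal G(\tau)}\mathbb E\gamma\ge(1-\eta_r)\,U_r(\tau).$$
*For every $r$, neither occurrence of $c_r$ in (3) can be replaced by a smaller constant.*

The factor $1-\eta_r$ arises only because the extremal configuration has $1/p$ clusters, and this number must be an integer.

### 3.2 Bounded Latent Features

The extremal configurations have more than $r$ nearly orthogonal clusters. For large $r$, a fixed bounded domain cannot hold that many. To quantify this, write $k(x,y)=k_0\langle z(x),z(y)\rangle$ with unit vectors $z(x)$ in a Hilbert space. The squared Kolmogorov widths are
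$$w_m=\inf_{\dim Y\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(z(x),Y)^2,$$
where $Y$ ranges over linear subspaces.

**Lemma 3.4.** *Quality-weighted sampling satisfies*
$$\mathbb E\operatorname{tr}R_s\le\frac1{s+1}\Big(1+8\sum_{m=1}^{\lfloor(s+1)/2\rfloor}w_m\Big).$$

**Theorem 3.5.** *Quality-weighted sampling satisfies*
$$\mathbb E\gamma\le\frac{2\tau^2}{er^2}\Big(1+8\sum_{m=1}^rw_m\Big).\tag{4}$$
*If $k$ is Gaussian and $\mathcal X$ is a ball of radius $\rho$, then*
$$\mathbb E\gamma\le6\Big(1+\frac{\rho^2}{\sigma^2}\Big)^{d-1}\frac{\tau^2}{r^2}.\tag{5}$$
*Conversely, let $k$ be any kernel with $c:=1-k(x,y)^2/k_0^2>0$ for some $x,y\in\mathcal X$, and let $r+1\ge\tau$. Over KS-DPPs with this $\tau$ and with features in $\mathcal X$, repetitions allowed,*
$$\sup\mathbb E\gamma\ge\frac{c^2\tau^2}{12e(r+1)^2}.$$

For a continuous kernel on a compact domain, $w_m\to0$. By (4), the expected gap is then $\tau^2\cdot o(1/r)$, uniformly over all KS-DPPs on that domain.

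### 3.3 Residual-Weighted Sampling

Quality-weighted sampling can spend several landmarks on one cluster. Residual weights remove this loss.

**Lemma 3.6.** *Under residual-weighted sampling, for every real $n\ge2r$, the sequence*
$$H_s=\frac s{n-s}\|R_s\|_F^2+\frac{n-2s}{2(n-s)^2}(\operatorname{tr}R_s)^2,\qquad s=0,\dots,r,$$
*is a supermartingale.*

Let $\mathcal D_r$ be the set of anchors $\widehat L=D+Z$ such that $D$ is diagonal, $Z$ is symmetric of rank at most $r$, and $I+\widehat L\succ0$. It contains all Nyström anchors and truncated eigendecompositions of rank at most $r$, with or without a diagonal correction.

**Theorem 3.7.** *For every KS-DPP, residual-weighted sampling satisfies*
$$\mathbb E\gamma\le V_r(\tau)\le\min\Big\{\tau,\ \frac{\tau^2}{8r}\Big\},\qquad \mathbb E\|M-\widehat M\|_F^2\le\frac{(\operatorname{tr}M)^2}{4r}.\tag{6}$$
*Conversely, for all $r\ge1$ and $\tau>0$,*
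$$\sup_{\mathcal G(\tau)}\ \inf_{\widehat L\in\mathcal D_r}\gamma\ \ge\ (1-\eta_r)\,V_r(\tau).\tag{7}$$
*Moreover, $V_r(\tau)\le U_r(\tau)\le(4/e)V_r(\tau)$.*

The Frobenius bound in (6) is exactly optimal, because every rank-$r$ approximation of $M=I_{2r}$ has squared error at least $r$. The last assertion says that quality-weighted sampling is itself within a factor $4/e\approx1.47$ of the minimax gap, up to rounding.

The proofs of (3) and (6) do not use the kernel structure. These bounds hold for every nonzero positive semidefinite $M$, with quality-weighted sampling read as diagonal sampling.

### 3.4 Computational Complexity

Theorems 3.3 and 3.5 require no change to the learning algorithm. Residual-weighted sampling uses $(r+1)N$ entries of $M$ and $O(Nr^2)$ further operations (Chen et al., 2025). For the Gaussian kernel, both rules therefore produce a Woodbury representation of $(I+\widehat L)^{-1}$ in $O(Nrd+Nr^2)$ time. The residual rule has to read its $r$ columns one after another.

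## 4 Numerical Comparison

Kawashima and Hino train with $r=32$. The table evaluates the bounds at this rank and at the illustrative value $\tau=150$. The entries are values of the formulas, and no experiment was run. Since $\eta_{32}<0.04\%$, the last two entries also give the true worst cases to that accuracy.

| Sampling rule | Bound on $\mathbb E\gamma$ | Value |
|---|---|---|
| Quality-weighted (Kawashima and Hino) | $\tau^2/(2r)$ | 351.6 |
| Quality-weighted (Theorem 3.3) | $U_r(\tau)$ | 44.1 |
| Residual-weighted (Theorem 3.7) | $V_r(\tau)$ | 39.8 |

## 5 Conclusion

We determined, up to a factor $1-O(r^{-2})$, the worst-case anchor gap of quality-weighted sampling and the minimax gap over diagonal-plus-low-rank anchors. Randomly pivoted Cholesky attains the latter in time linear in $N$. For Gaussian kernels with bounded features, quality-weighted sampling has the optimal worst-case rate $r^{-2}$.

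These results concern a single anchor. A convergence analysis of the whole learning algorithm would also have to control the stochastic inner steps and the trust region.

## Appendix A: Missing Proofs

Let $v_1,\dots,v_N$ be the columns of $A^{1/2}$. Let $\Pi_s$ be the orthogonal projection onto the complement of $\operatorname{span}\{v_{j_1},\dots,v_{j_s}\}$. Then $R_s=A^{1/2}\Pi_sA^{1/2}$ has the same eigenvalues as
$$C_s=\Pi_sA\Pi_s=\sum_jy_jy_j^\top,\qquad\text{where } y_j=\Pi_sv_j,\quad\|y_j\|^2=(R_s)_{jj}.\tag{8}$$
Suppose that the next landmark is $j$. If $y_j=0$, then $C_{s+1}=C_s$. Otherwise $\Pi_{s+1}=(I-u_ju_j^\top)\Pi_s$ with $u_j=y_j/\|y_j\|$, and so
$$C_{s+1}=(I-u_ju_j^\top)\,C_s\,(I-u_ju_j^\top).\tag{9}$$
We write $\mathbb E_s$ for expectation conditional on the first $s$ landmarks.

### A.1 Proof of Lemma 3.1

Put $\widehat A=A-R_r\succeq0$. Then $I+\widehat L=(1+\varepsilon)(I+\tau\widehat A)$ and $L-\widehat L=(1+\varepsilon)\tau R_r$. The $\mu_i$ in (1) are therefore the eigenvalues of
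$$\tau R_r^{1/2}(I+\tau\widehat A)^{-1}R_r^{1/2}.$$
This matrix lies between $0$ and $\tau R_r$. Both inequalities follow from Weyl's monotonicity theorem, since on $[0,\infty)$ the function $\varphi$ is increasing and $\varphi(x)\le x^2/2$. ∎

### A.2 Proof of Lemma 3.2

We first check the hypothesis for quality-weighted sampling. An index already drawn has $(R_i)_{jj}=0$. Any other index is drawn with probability at least $p_j=A_{jj}\ge(R_i)_{jj}$.

If $A$ has rank one, then $R_1=0$ and the claim is trivial. Otherwise all eigenvalues of $A$, and hence of each $C_i$, lie in $[0,1)$.

Let $\psi:[0,1)\to[0,\infty)$ be convex with $\psi(0)=0$. For a unit vector $u$, set $C'=(I-uu^\top)C_i(I-uu^\top)$. Complete $u$ to an orthonormal eigenbasis $u,e_2,\dots,e_N$ of $C'$. The eigenvalues of $C'$ are $0$ and the numbers $e_l^\top C_ie_l$. Applying Jensen's inequality to each $e_l$, as in the proof of Peierls' inequality, gives
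$$\operatorname{tr}\psi(C')=\sum_{l\ge2}\psi(e_l^\top C_ie_l)\le\sum_{l\ge2}e_l^\top\psi(C_i)e_l=\operatorname{tr}\psi(C_i)-u^\top\psi(C_i)u.$$
The subtracted term is nonnegative, and index $j$ is drawn with probability at least $\|y_j\|^2$. By (8) and (9),
$$\mathbb E_i\operatorname{tr}\psi(C_{i+1})\le\operatorname{tr}\psi(C_i)-\sum_jy_j^\top\psi(C_i)y_j=\operatorname{tr}\{(I-C_i)\psi(C_i)\}.\tag{10}$$

Now take $\psi_l(x)=x(1-x)^{-l}$ for integers $l\ge0$. Its power series has nonnegative coefficients, so it is nonnegative and convex on $[0,1)$. Since $(1-x)\psi_l(x)=\psi_{l-1}(x)$, inequality (10) shows that $l\mapsto\operatorname{tr}\psi_l(C_{s+l})$ is a supermartingale. Hence
$$\mathbb E_s\operatorname{tr}\psi_t(C_{s+t})\le\operatorname{tr}\psi_0(C_s)=\operatorname{tr}R_s.$$
The assumption on $f$ says that $f\le K\psi_t$ on $[0,1)$, which proves the lemma. ∎

### A.3 Proof of Theorem 3.3

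We begin with a rounding estimate that serves both lower bounds.

**Lemma A.1.** *Let $h(p)=(1-p)^r$ on $[0,1]$, or let $h(p)=1-rp$ on $[0,1/r]$. There is an integer $n\ge r+1$ such that*
$$h(1/n)\,g(\tau/n)\ge(1-\eta_r)\max_ph(p)\,g(\tau p).$$

*Proof.* Set $n_0=r+1$ in the first case and $n_0=2r$ in the second. A maximizer $p_*$ is interior, since the product vanishes at both endpoints. Concavity gives $xg'(x)\le g(x)$, so stationarity implies $-p_*h'(p_*)/h(p_*)\le1$. In both cases this means $p_*\le1/n_0$.

Consider $\Phi(y)=\log h(e^y)+\log g(\tau e^y)$ for $p=e^y\le1/n_0$. The second derivative of the first term is $-rp/(1-p)^2$ or $-rp/(1-rp)^2$, respectively. Both are at least $-2$ on this range.

For the second term, put $x=\tau e^y$ in (2). The logarithm of the integrand has second derivative $-tx/(1+tx)^2\ge-1/4$ in $y$. The integrand times $e^{y^2/8}$ is therefore log-convex, and by Hölder's inequality so is its integral. Thus $\Phi''\ge-9/4$.

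Some integer $n\ge n_0$ satisfies $|\log n-\log(1/p_*)|\le1/(2n_0)$. Since $\Phi'(\log p_*)=0$, Taylor's theorem gives
$$\Phi(-\log n)\ge\Phi(\log p_*)-\frac9{32n_0^2}\ge\Phi(\log p_*)-\eta_r.$$
Exponentiating and using $e^{-\eta_r}\ge1-\eta_r$ finishes the proof. ∎

*Upper bounds.* Apply Lemma 3.2 with $s=0$, $t=r$ and $f(p)=\varphi(\tau p)=\tau p\,g(\tau p)$. We may take $K=U_r(\tau)$, so Lemma 3.1 gives $\mathbb E\gamma\le U_r(\tau)$. The bounds on $U_r$ follow from $g(x)\le\min\{1,x/2\}$. The choice $f(p)=p^2$, $K=c_r$ gives the Frobenius bound.

*Lower bound.* Fix integers $n\ge2$ and $B\ge r$. Choose $B$ distinct points forming a set of diameter at most $\delta$, and use $n$ disjoint translates of this set as the features. Give all $N=nB$ items the same quality, chosen to produce the prescribed $\tau$. The landmark set is then a uniformly random $r$-subset.

Move the translates apart. Then $\tau A$ converges to a block-diagonal matrix with $n$ copies of a positive definite block $X_\delta$. For each landmark set, $\gamma$ is continuous on positive definite matrices, so $\mathbb E\gamma$ converges to its value at this limit.

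At the limit, the Nyström approximation is block diagonal, and $\gamma$ is a sum of nonnegative block contributions. A block without landmarks contributes exactly $\operatorname{tr}\varphi(X_\delta)$. As $\delta\to0$, the block $X_\delta$ tends to a rank-one matrix of trace $\tau/n$. Therefore
$$\sup_{\mathcal G(\tau)}\mathbb E\gamma\ge n\,\varphi(\tau/n)\binom{(n-1)B}r\Big/\binom{nB}r.$$
Letting $B\to\infty$ yields
$$\sup_{\mathcal G(\tau)}\mathbb E\gamma\ge\tau(1-1/n)^rg(\tau/n).\tag{11}$$
Lemma A.1 now gives the stated lower bound.

For $n=r+1$, the right side of (11) divided by $\tau^2$ tends to $c_r/2$ as $\tau\to0$. So $c_r$ is optimal in the gap bound. By Lemma 3.1, it is also optimal in the Frobenius bound. ∎

### A.4 Proof of Lemma 3.4

Take any $n$ vectors $z_1,\dots,z_n\in z(\mathcal X)$, with repetitions allowed. Let $t_i$ be the squared distance from $z_i$ to the span of the other $n-1$ vectors. Label the vectors so that $t_1\ge\dots\ge t_n$. We claim that
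$$t_{2m}\le4w_m\qquad(2\le 2m\le n).$$

We may assume $t_{2m}>0$. The Gram matrix $G$ of $z_1,\dots,z_{2m}$ is then invertible. The number $1/(G^{-1})_{ii}$ is the squared distance from $z_i$ to the span of the other $2m-1$ vectors, so it is at least $t_{2m}$. Hence $\operatorname{tr}G^{-1}\le2m/t_{2m}$.

By the Eckart–Young theorem, the $m$ smallest eigenvalues of $G$ sum to at most $2mw_m$. The arithmetic–harmonic mean inequality then gives $\operatorname{tr}G^{-1}\ge m^2/(2mw_m)$. Comparing the two bounds proves the claim. Since $t_1\le1$ and $t_{2m+1}\le t_{2m}$,
$$\sum_{i=1}^nt_i\le1+8\sum_{m=1}^{\lfloor n/2\rfloor}w_m.\tag{12}$$

For any landmarks, (8) gives
$$\operatorname{tr}R_s=\sum_jp_j\operatorname{dist}\big(z(x_j),\operatorname{span}\{z(x_{j_1}),\dots,z(x_{j_s})\}\big)^2.$$
Suppose first that the landmarks are independent with law $p$. Then $\mathbb E\operatorname{tr}R_s$ is the expected squared distance from an $(s+1)$-th independent feature vector to the span of the first $s$. By exchangeability, this equals $(s+1)^{-1}\mathbb E\sum_{i=1}^{s+1}t_i$, and (12) applies.

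Sampling without replacement can be realized by keeping the first $s$ distinct values of an independent sequence (Ben-Hamou et al., 2018). Kawashima and Hino use the same coupling. The resulting set contains the first $s$ independent draws, so its residual is no larger. ∎

### A.5 Proof of Theorem 3.5

*General bound.* Let $s=\lfloor r/2\rfloor$ and $t=\lceil r/2\rceil$. Lemma 3.1 and Lemma 3.2 with $f(p)=p^2$ give
$$\mathbb E\gamma\le\frac{\tau^2c_t}2\,\mathbb E\operatorname{tr}R_s\le\frac{\tau^2}{2et}\,\mathbb E\operatorname{tr}R_s.$$
Lemma 3.4 and $t(s+1)\ge r^2/4$ yield (4).

*Gaussian kernel.* Center the ball at the origin, and put $\nu=d-1$ and $b=\rho^2/\sigma^2$. Use the feature map with coordinates
$$z_\alpha(x)=e^{-\|x\|^2/(2\sigma^2)}\frac{x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^{\nu}.$$
There are $m_l=\binom{l+\nu}\nu$ coordinates of degree at most $l$. The remaining coordinates have squared norm $\mathbb P(\mathrm{Poisson}(\|x\|^2/\sigma^2)>l)$. With $Y\sim\mathrm{Poisson}(b)$, it follows that $w_m\le\mathbb P(Y>l)$ whenever $m\ge m_l$. Since $m_0=1$,
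$$\sum_{m\ge1}w_m\le\sum_{l\ge0}(m_{l+1}-m_l)\,\mathbb P(Y>l)=\mathbb E\binom{Y+\nu}\nu-1.$$
By Vandermonde's identity and $\mathbb E\binom Yj=b^j/j!$,
$$\mathbb E\binom{Y+\nu}\nu=\sum_{j=0}^\nu\binom\nu j\frac{b^j}{j!}\le(1+b)^\nu.$$
Substituting in (4) and using $16/e<6$ proves (5).

*Lower bound.* Place item $1$ at $y$ with sampling weight $p=1/(r+1)$. Place $B$ items at $x$, sharing the remaining weight equally. As $B\to\infty$, the probability that item $1$ is missed tends to $(1-p)^r\ge1/e$.

On this event, $R_r=cp\,e_1e_1^\top$, where $e_1$ is the first coordinate vector. The only nonzero eigenvalue in (1) is
$$\mu=\tau cp\,[(I+\tau\widehat A)^{-1}]_{11}\ge\frac{\tau cp}{1+\tau\widehat A_{11}}\ge\frac{\tau cp}2,$$
because $\tau\widehat A_{11}\le\tau p\le1$. Since $\varphi$ is increasing and $\varphi(u)\ge u^2/3$ on $[0,1/2]$, we get $\gamma\ge(\tau cp)^2/12$. Multiplying by the limiting probability proves the claim. ∎

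### A.6 Proof of Lemma 3.6

Fix $s<r$, and write $T=\operatorname{tr}C_s$ and $F=\|C_s\|_F^2$. If $T=0$, then $H_{s+1}=H_s=0$, so assume $T>0$.

Let $u$ be the next direction in (9), and put $\xi=u^\top C_su$. By (8), $\mathbb E_suu^\top=C_s/T$, so $\mathbb E_s\xi=F/T$. Expanding (9) and using $u^\top C_s^2u\ge\xi^2$ gives
$$\operatorname{tr}C_{s+1}=T-\xi,\qquad\|C_{s+1}\|_F^2=F-2u^\top C_s^2u+\xi^2\le F-\xi^2.$$

Put $m=n-s\ge2$. The two coefficients in $H_{s+1}$ are
$$\alpha=\frac{s+1}{m-1},\qquad\beta=\frac{m-s-2}{2(m-1)^2},$$
and their difference is
$$\kappa=\alpha-\beta=\frac{2sm-s+m}{2(m-1)^2}>0.$$
Using $\xi^2\ge2\xi T/m-T^2/m^2$ in the second line,
$$\begin{aligned}\mathbb E_sH_{s+1}&\le\alpha F+\beta(T^2-2F)-\kappa\,\mathbb E_s\xi^2\\&\le\Big(\alpha-2\beta-\frac{2\kappa}m\Big)F+\Big(\beta+\frac\kappa{m^2}\Big)T^2.\end{aligned}$$
The coefficients simplify to
$$\alpha-2\beta-\frac{2\kappa}m=\frac{m(m-1)(s+1)-m(m-s-2)-(2sm-s+m)}{m(m-1)^2}=\frac sm,$$
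$$\beta+\frac\kappa{m^2}=\frac{m^2(m-s-2)+2sm-s+m}{2m^2(m-1)^2}=\frac{m-s}{2m^2}.$$
These are exactly the coefficients of $H_s$. ∎

### A.7 Proof of Theorem 3.7

*Upper bounds.* Write $\bar T=\mathbb E\operatorname{tr}R_r$ and $\bar F=\mathbb E\|R_r\|_F^2$. We have $\bar T\le\mathbb E\operatorname{tr}R_1=1-\|A\|_F^2<1$, and we may assume $\bar T>0$. Since $H_0=1/(2n)$, Lemma 3.6 and Jensen's inequality give
$$\frac r{n-r}\bar F+\frac{n-2r}{2(n-r)^2}\bar T^2\le\frac1{2n}\qquad(n\ge2r).\tag{13}$$
Taking $n=2r$ gives $\bar F\le1/(4r)$, which is the Frobenius bound.

Let $\lambda_i$ be the eigenvalues of $R_r$. The measure $\bar T^{-1}\mathbb E\sum_i\lambda_i\delta_{\lambda_i}$ is a probability measure with mean $\bar F/\bar T$. By Lemma 3.1 and the concavity of $g$,
$$\mathbb E\gamma\le\tau\,\mathbb E\sum_i\lambda_ig(\tau\lambda_i)\le\tau\bar T\,g(\tau\bar F/\bar T).\tag{14}$$

Suppose $\bar T\ge1/2$. Take $n=r/(1-\bar T)\ge2r$, so that $n-r=n\bar T$. Then (13) becomes
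$$\frac{(1-\bar T)\bar F}{\bar T}\le\frac r{n^2}=\frac{(1-\bar T)^2}r.$$
With $p=(1-\bar T)/r$, we have $\bar F/\bar T\le p$ and $\bar T=1-rp$. The right side of (14) is thus at most $\tau(1-rp)g(\tau p)\le V_r(\tau)$.

Suppose instead that $\bar T<1/2$. Concavity gives $g(\theta x)\le\theta g(x)$ for $\theta\ge1$. With $\theta=1/(2\bar T)$, the right side of (14) is at most
$$\tau\bar T\,g\Big(\frac\tau{4r\bar T}\Big)\le\frac\tau2\,g\Big(\frac\tau{2r}\Big)\le V_r(\tau).$$

The bounds on $V_r$ follow from $g(x)\le\min\{1,x/2\}$ and $p(1-rp)\le1/(4r)$.

*Lower bound.* Fix an integer $n>r$ and put $a=\tau/n$. Let $\zeta\in(0,1)$ be small enough that
$$a_\zeta:=\frac{(1+a)(1-\zeta)}{1+2\zeta}-1>0.$$
Choose a positive integer $l$ with $l\,\varphi(-\zeta/(1+2\zeta))\ge(n-r)\varphi(a)$, and then an integer $B\ge(l+n+r)/\zeta$.

Use the $n$ clusters of size $B$ from Section A.3. Let $P$ be the orthogonal projection onto the span of their indicator vectors. Make the clusters small enough and far enough apart that $\|\tau A-aP\|_{\mathrm{op}}\le\zeta$.

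Take any $\widehat L=D+Z\in\mathcal D_r$, and put $E=(I+D)/(1+\varepsilon)$. The numbers $1+\mu_i$ are the Courant–Fischer values of the quotient
$$\mathcal Q(v)=\frac{v^\top(I+L)v}{v^\top(I+\widehat L)v}.$$
For nonzero $v\in\ker Z$, this quotient equals $v^\top(I+\tau A)v/v^\top Ev$. Let $S=\{i:E_{ii}>1+2\zeta\}$.

*Case 1: $|S|\ge l+n+r$.* The vectors supported on $S$ that lie in $\ker P\cap\ker Z$ form a space of dimension at least $l$. On this space, $\mathcal Q\le(1+\zeta)/(1+2\zeta)$. So at least $l$ of the $\mu_i$ are at most $-\zeta/(1+2\zeta)$. Since $\varphi$ is nonnegative and decreases on $(-1,0]$, we obtain $\gamma\ge(n-r)\varphi(a)$.

*Case 2: $|S|<l+n+r$.* Removing $S$ leaves at least $(1-\zeta)B$ items in each cluster. The indicators of these reduced clusters span an $n$-dimensional space on which
$$v^\top Pv\ge(1-\zeta)\|v\|^2,\qquad v^\top Ev\le(1+2\zeta)\|v\|^2.$$
Its intersection with $\ker Z$ has dimension at least $n-r$, and on that intersection
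$$\mathcal Q\ge\frac{1+a(1-\zeta)-\zeta}{1+2\zeta}=1+a_\zeta.$$
So at least $n-r$ of the $\mu_i$ are at least $a_\zeta$.

In both cases $\gamma\ge(n-r)\varphi(a_\zeta)$. The KS-DPP was chosen before the anchor, so letting $\zeta\to0$ gives
$$\sup_{\mathcal G(\tau)}\inf_{\widehat L\in\mathcal D_r}\gamma\ge(n-r)\varphi(\tau/n)=\tau(1-r/n)\,g(\tau/n).$$
Lemma A.1 now proves (7).

*Comparison.* Bernoulli's inequality gives $V_r\le U_r$. For the other direction, take $p\in[0,1]$ and set $x=rp$ and $p'=p/(1+x)\le1/r$. By concavity, $(1-rp')g(\tau p')\ge(1+x)^{-2}g(\tau p)$. Also $(1-p)^r\le e^{-x}\le(4/e)(1+x)^{-2}$, since $(1+x)^2e^{-x}$ is maximal on $[0,\infty)$ at $x=1$. Hence $U_r\le(4/e)V_r$. ∎
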